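# Finite-Time Bearing-Only Solution to the Fermat–Weber Location Problem for a Saturated Unicycle Agent and Independently Moving Beacons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bearing-only Fermat–Weber Location Problem (FWLP) for a unicycle with limited speed and turn rate. The beacons have positive weights and unknown, possibly different, time-varying velocities. Their velocities and accelerations are bounded, and their formation stays bounded and uniformly nondegenerate. Either they are at rest, or the Fermat–Weber point moves at a speed bounded away from zero, with speed and turn rate uniformly inside the agent's limits. We give one hybrid controller that knows no bounds on the beacons and, with exact bearings, makes the tracking error zero after a finite time from every initial state. Bearing errors with a sufficiently small known bound $\varepsilon$ give a tracking error $O(\varepsilon)$. The speed threshold, the turn-rate threshold and the order $\varepsilon$ are optimal, and the lower bound on the speed cannot be dropped. Negative weights are also covered when the total weight is positive and bounds on the beacons and on the initial distance are known.

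## 1. Introduction

In the FWLP, one minimizes a weighted sum of distances to given beacons. The minimizer is called the Fermat–Weber point, and Plastria (2011) surveys its computation from known positions. The version with some negative weights, which model sites to stay away from, is nonconvex (Drezner and Wesolowsky, 1991).

In the *bearing-only* version, a vehicle must reach this point while sensing only the directions of the beacons. Related problems include circumnavigation, where bearings are combined with the agent's knowledge of its own motion (Deghat et al., 2014), sliding-mode homing of a unicycle (Tron and Daniilidis, 2014), and formation tracking by unicycles with constant-velocity leaders (Tran and Kim, 2022).

Trinh et al. (2015) solved the bearing-only FWLP for a single integrator and stationary beacons. In that setting, Le-Phan et al. (2025) proved finite-time convergence and a local error bound of the order of the bearing noise. They also treated double integrators, and single integrators following beacons with a common time-varying velocity. Cheah and Deghat (2025) considered Euler–Lagrange agents.

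The closest work is Cheah, Deghat and Guivant (2026), which treats the unicycle. Their Theorems 1–2 give asymptotic convergence for stationary beacons, without and with saturation. Their Theorem 3 gives asymptotic convergence for a common constant velocity, without saturation. All three assume that no collision occurs. Noise and negative weights are left as future work.

The contributions of the present paper are as follows.

(*i*) Theorem 3 gives exact tracking after a finite time, with saturated inputs and independently moving beacons, from every initial state. It requires positive weights, a uniformly regular formation with bounded velocities and accelerations (Assumption 2), and either stationary beacons or a strictly feasible, nonstopping Fermat–Weber trajectory (Assumption 3). Absence of collisions is not assumed. Together with Corollary 1, this covers all three settings of Cheah et al. (2026).

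(*ii*) The same controller has error $O(\varepsilon)$ under sufficiently small bearing noise of known size $\varepsilon$. If bounds on the problem data and the initial distance are known, it can be tuned to track the global minimizer when some weights are negative and their total is positive (Corollary 2).

(*iii*) Theorem 4 shows that the thresholds in Assumption 3 cannot be enlarged, that its lower speed bound cannot be removed, and that the order $\varepsilon$ cannot be improved.

The main ingredient is a relay law in which the heading acts as the integrator of a super-twisting loop. It needs neither the Hessian of the cost nor any beacon velocity. The super-twisting algorithm and the scaling that links finite-time convergence to noise accuracy are due to Levant (1993, 2005). In the transient we adapt classical Ekelund ranging, which infers range from the change in bearing rate caused by an observer maneuver; see Nardone and Aidala (1981) for the observability theory. Raising a parameter after each failed test is the switching idea of Fu and Barmish (1986).

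The controller is more complex than those of Cheah et al. (2026). It is discontinuous, and it integrates its own inputs during the transient. It tolerates passage through a beacon but does not prevent it. The constants are not optimized, and the noise level admitted by the global proof is very small.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $a^\perp$ is $a$ rotated by $\pi/2$. Let $\operatorname{sig}(y)=|y|^{1/2}\operatorname{sign}y$ and $\operatorname{sat}(z)=z/\max\{1,\|z\|\}$. The *data* are the weights, the input limits, and the quantities $Q,L,\mu$ introduced below. The constants in $C$, $O(\cdot)$ and "for large $N$" depend only on the data, and $C$ may change from line to line. Relations involving derivatives hold almost everywhere.

## 2. Preliminaries

### 2.1 Unicycle Model

The agent has position $p\in\mathbb R^2$ and heading $h=[\cos\vartheta,\sin\vartheta]^\top$, with

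$$\dot p=\nu h,\qquad \dot\vartheta=\omega, \tag{1}$$

$$-\nu_b\le\nu\le\nu_f,\qquad -\omega_r\le\omega\le\omega_l. \tag{2}$$

Here $\nu_f,\omega_l,\omega_r>0$. Exchanging front and back if necessary, we take $0\le\nu_b\le\nu_f$. The proposed laws never drive backward.

### 2.2 Fermat–Weber Location Problem

The beacons $p_1,\dots,p_n\in\mathbb R^2$ have real weights with $\sum_i\gamma_i>0$, normalized so that $\sum_i|\gamma_i|=1$. The cost

$$f(p)=\sum_{i=1}^n\gamma_i\|p-p_i\|$$

is then coercive. A configuration is *regular* if $f$ has a unique global minimizer $p^*$, this point is not a beacon, and the Hessian of $f$ at $p^*$ is positive definite.

Put $q_i=p_i-p^*$, $q=(q_1,\dots,q_n)$, $z=p^*-p$, $e_i=q_i+z$, $g_i=e_i/\|e_i\|$ and $P_{g_i}=I_2-g_ig_i^\top$. The gradient and Hessian of the cost with respect to $z$ are

$$s=\sum_i\gamma_ig_i,\qquad H=\sum_i\gamma_i\frac{P_{g_i}}{\|e_i\|}. \tag{3}$$

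Cheah et al. (2026) assume positive weights, non-collinear beacons, and an inequality expressing that no beacon minimizes $f$. In that case $f$ is convex and $H\succ0$ away from the beacons, so the configuration is regular.

**Lemma 1.** *Let $Q$ be a compact set of regular configurations whose Fermat–Weber point is the origin. There are $r_0\in(0,1]$ and $r_1,C>0$ such that, for all $q\in Q$:*

*(a) If $\|z\|\le r_0$, then $\|e_i\|\ge1/C$, $I_2/C\preceq H\preceq CI_2$, and $\|z\|/C\le\|s\|\le C\|z\|$.*

*(b) If each beacon is displaced by at most $d\le r_1$, every global minimizer of the new cost is within $Cd$ of the old one.*

*(c) For $\|\xi\|\le r_1$, the equation $s(q,z)=\xi$ has a unique solution $z=Z(q,\xi)$ with $\|z\|\le r_0$. The map $Z$ is smooth near $Q\times\{\|\xi\|\le r_1\}$.*

*(d) If all weights are positive, then $\|s\|\le r_1$ implies $\|z\|\le r_0$. Here $g_i$ may be any unit vector when $e_i=0$.*

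*Proof.* Compactness gives the first two bounds in (a). Since $s(q,z)=\int_0^1H(q,\theta z)z\,d\theta$, the third follows, as does $z^\top s\ge\|z\|^2/C$. Take $r_1<r_0/C$.

For (b), uniqueness, coercivity and compactness give a uniform positive gap between the minimum cost and the cost on $\|z\|\ge r_0$. The displacement changes the cost by at most $d$. After reducing $r_1$, every new minimizer therefore lies in $\|z\|<r_0$. There both costs are smooth and their gradients differ by $O(d)$, so (a) applies.

For (c), the cost minus $\xi^\top z$ is strictly convex on $\|z\|\le r_0$ and has positive outward derivative on the boundary. It has exactly one critical point in this disk, which depends smoothly on $(q,\xi)$ by the implicit function theorem.

For (d), $s$ is a subgradient of a convex function. If $\|z\|>r_0$, monotonicity gives $z^\top s\ge z^\top s(q,r_0z/\|z\|)\ge r_0\|z\|/C$. Hence $\|s\|>r_1$. ∎

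## 3. Finite-Time Solution to the FWLP: Stationary Beacons

### 3.1 Problem Formulation

*Assumption 1. In a frame of fixed orientation, the agent reads $\hat g_i$, which is $g_i$ rotated by a measurable angle of magnitude at most a known $\varepsilon\ge0$. When $p=p_i$, the reading is an arbitrary unit vector, and we set $g_i=\hat g_i$.*

The controller knows its own past inputs, and hence its displacements and heading changes. A body-fixed sensor is therefore enough. With $\hat s=\sum_i\gamma_i\hat g_i$, we have $\|\hat s-s\|\le\varepsilon$.

*Assumption 2. The configuration $q(t)$ stays in a set $Q$ as in Lemma 1. The velocities $v_i=\dot p_i$ are Lipschitz, with $\|v_i\|\le L$ and $\|\dot v_i\|\le L$.*

For a regular formation that is stationary or translates rigidly, $Q$ is a single point.

**Problem 1.** *For stationary beacons, achieve $\|p-p^*\|=O(\varepsilon)$ after a finite time, subject to (2).*

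### 3.2 Proposed Control Law

The law $\mathrm{Park}(N)$ has an integer parameter $N\ge2$. The agent drives one unit, turns left by $\pi/2$ on the spot, and drives one more unit. Let $x_1,x_2,x_3$ be the vertices of this path, and let $\hat g_{il}$ be the readings there. The agent computes

$$\hat p_i\in\operatorname*{argmin}_x\sum_{l=1}^3\big((\hat g_{il}^\perp)^\top(x-x_l)\big)^2 \tag{4}$$

and a global minimizer $\hat p$ of the cost for the points $\hat p_i$. Throughout, such minimizations are taken to be exact, with ties broken by a fixed rule. If $\|\hat p-x_3\|\le2N$, the agent turns toward $\hat p$ and drives there. In either case it then stops. All motions use full speed or full turn rate, so the maneuver lasts $O(N)$.

### 3.3 Stability Analysis

**Theorem 1.** *Let Assumptions 1–2 hold with stationary beacons. If $N$ is large, $\varepsilon\le N^{-3}$ and $\|z\|\le N$ initially, then $\|z\|+\|\hat s\|\le CN^2\varepsilon$ once $\mathrm{Park}(N)$ has stopped.*

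*Proof.* The triangle $x_1x_2x_3$ has width $1/\sqrt2$. For each unit vector $a$, some $l$ therefore satisfies $|(a^\perp)^\top(p_i-x_l)|\ge1/3$. Since $\|p_i-x_l\|\le CN$, we get $|a^\top\hat g_{il}^\perp|\ge1/(CN)-\varepsilon$. Thus the matrix of the least-squares problem (4) has smallest singular value at least $1/(CN)$.

The residual at $p_i$ is $O(N\varepsilon)$, and the residual at $\hat p_i$ is no larger. Hence $\|\hat p_i-p_i\|\le CN^2\varepsilon$, and Lemma 1(b) gives $\|\hat p-p^*\|\le CN^2\varepsilon$. In particular $\|\hat p-x_3\|\le2N$, so the agent stops at $\hat p$. Lemma 1(a) then bounds $\hat s$. ∎

## 4. Finite-Time Solution to the FWLP: Moving Beacons

### 4.1 Problem Formulation

For $\|z\|\le r_0$, differentiation of (3) gives

$$\dot s=H(w-\dot p),\qquad w=H^{-1}\sum_i\gamma_i\frac{P_{g_i}v_i}{\|e_i\|}. \tag{5}$$

By Lemma 1(b) and the implicit function theorem, $p^*$ is continuously differentiable. Its velocity $v$ is the value of $w$ at $z=0$, so $v$ is bounded and Lipschitz.

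*Assumption 3. The velocity of the Fermat–Weber point is $v=uh^*$, where $h^*=[\cos\vartheta^*,\sin\vartheta^*]^\top$ and $\omega^*=\dot\vartheta^*$. For some $\mu>0$,*

$$\mu\le u\le\nu_f-\mu,\qquad -\omega_r+\mu\le\omega^*\le\omega_l-\mu. \tag{6}$$

The margin $\mu$ may be arbitrarily small, and individual beacons may be faster than the agent.

**Problem 2.** *Without knowing $Q$, $L$ or $\mu$, achieve $\|p-p^*\|=O(\varepsilon)$ after a finite time, subject to (2).*

### 4.2 Proposed Control Law

The controller combines a ranging probe, an approach law, a locking law and a switching rule.

**Probe.** Let $0<\lambda\le1/2$ and $\sigma=\lambda^7$. In a *trial*, the agent rests for time $\sigma$ and then drives straight at speed $\nu_f$ for time $\sigma$. A probe consists of three trials. Between the first two, the agent turns on the spot at rate $\omega_l$ for time $\lambda^3$. Between the last two, it rests for time $\lambda^3$. The probe lasts $2\lambda^3+6\sigma\le\lambda$.

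For a given beacon and trial, let $\hat g^-,\hat g,\hat g^+$ be the readings at the start, middle and end. Put $a^\pm=(\hat g^\perp)^\top\hat g^\pm$ and $b=(\hat g^\perp)^\top h$. The trial is *accepted* if

$$|a^\pm|\le\lambda^5,\qquad |b|\ge\lambda^4,\qquad a^++a^-\ne0. \tag{7}$$

The first accepted trial gives the estimate

$$\hat e_i=-\frac{\sigma\nu_f\,b}{a^++a^-}\,\hat g. \tag{8}$$

If no trial is accepted, set $\hat e_i=0$.

**Approach$(N)$.** Put $\tau=N^{-3}$ and $\lambda=N^{-9}$. This law runs for time $N^3$, in periods of length $\tau$ starting at $t_0,t_1,\dots$. Each period begins with a probe, after which the agent computes a global minimizer $\hat z_j$ of $\sum_i\gamma_i\|x-\hat e_i\|$. It rests for the remainder of period $0$. For $j\ge1$, it forms

$$\hat U_j=\frac{\hat z_j-\hat z_{j-1}+p(t_j)-p(t_{j-1})}{\tau}+\frac{\operatorname{sat}(\hat z_j)}{N}.$$

Let $\hat\vartheta_0=\vartheta(t_0)$, and let $\hat\vartheta_j\in\mathbb R$ be an argument of $\hat U_j$ nearest to $\hat\vartheta_{j-1}$. If $\hat U_j=0$, keep the previous value. For the remainder of period $j$, apply

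$$\nu=\min\{\nu_f,\|\hat U_j\|\},\qquad 
\omega=\begin{cases}\omega_l,&\vartheta(t_j)\le\hat\vartheta_j,\\-\omega_r,&\text{otherwise.}\end{cases} \tag{9}$$

**Lock$(N)$.** This law has states $\xi,\chi\in\mathbb R^2$, initialized at $\xi=\hat s$ and $\chi=0$. With $\hat\eta=\hat s-\xi$ and $\hat y=(h^\perp)^\top\hat\eta$, it is

$$\nu=\begin{cases}\nu_f,&h^\top\hat\eta>0,\\0,&h^\top\hat\eta<0,\end{cases}\qquad
\omega=\begin{cases}\omega_l,&\hat y>0,\\-\omega_r,&\hat y<0,\end{cases} \tag{10}$$

$$\dot\xi=\chi+N\operatorname{sig}(\hat y)\,h^\perp,\qquad 
\dot\chi_j=-\tfrac1N\operatorname{sign}\big(\xi_j+N\chi_j|\chi_j|\big),\quad j=1,2. \tag{11}$$

A relay with zero argument may take any value between its two levels. At a collision, the right-hand side is replaced by its closed convex hull over all possible readings. The resulting inclusion is measurable in time and upper semicontinuous in the state, with compact convex values and at most linear growth. It therefore has solutions for all time (Filippov, 1988). Our results hold for every solution.

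**Switching rule.** The rule uses the test

$$\|\hat s\|\le N^4\varepsilon. \tag{12}$$

Starting with $N=2$, it repeats the following *stage*.

1. Run $\mathrm{Park}(N)$, and then rest until (12) fails.
2. Run $\mathrm{Approach}(N)$.
3. Run $\mathrm{Lock}(N)$ for time $N$, and continue it until (12) fails. Then replace $N$ by $N^4$ and return to step 1.

A failure time is the infimum of the times at which the active test is violated. The controller satisfies (2) and depends only on the weights, the input limits and $\varepsilon$.

### 4.3 Stability Analysis

The first lemma holds even when a beacon lies on the heading line or meets the agent.

**Lemma 2.** *Let Assumptions 1–2 hold, let $\lambda$ be small, and let $\varepsilon\le\lambda^{13}$. If a probe starts at $t_0$ with $\|e_i(t_0)\|\le1/\lambda$, then*

$$\|\hat e_i-e_i(t_0)\|\le C\lambda\big(1+\|e_i(t_0)\|\big).$$

*Proof.* Omit the index $i$. During the probe, $e$ changes by $O(\lambda^3)$. At the three reading times of a trial,

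$$e^+-2e+e^-=-\sigma\nu_fh+O(\sigma^2).$$

Put $r=\|e\|\le2/\lambda$. Multiply by $(\hat g^\perp)^\top$ and use $\|e^\pm\|=r+O(\sigma)$. If $|a^\pm|\le\lambda^5$, this gives

$$r(a^++a^-)=-\sigma\nu_fb+O(\sigma^2+\sigma\lambda^5+\varepsilon/\lambda)=-\sigma\nu_fb+O(\lambda^{12}).$$

If also $|b|\ge\lambda^4$, the right side equals $-\sigma\nu_fb\,(1+O(\lambda))\ne0$. So the first two conditions in (7) imply the third, and (8) equals $r(1+O(\lambda))\hat g$. This proves the bound when a trial is accepted.

If no trial is accepted and $\|e(t_0)\|\le\lambda$, the bound is immediate. It remains to exclude the case in which no trial is accepted and $\|e(t_0)\|>\lambda$. Then $|a^\pm|\le C\sigma/\lambda+2\varepsilon\le\lambda^5$, so $|b|<\lambda^4$ in all three trials.

The three midpoints are equally spaced in time. At these times, the first differences of $e$ are $O(\lambda^3)$. Its second difference is $O(\lambda^6)$, because the beacon has bounded acceleration and the agent moves by only $O(\sigma)$. On the disk of radius $\lambda/2$ about $e(t_0)$, a branch $\beta$ of the argument has first and second derivatives $O(\lambda^{-1})$ and $O(\lambda^{-2})$. Hence the second difference of $\beta(e)$ is $O(\lambda^4)$, and that of $\beta(e)-\vartheta$ is $\omega_l\lambda^3+O(\lambda^4)$.

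On the other hand, $|b|<\lambda^4$ places each of the three values of $\beta(e)-\vartheta$ within $O(\lambda^4)$ of $\pi\mathbb Z$. The same then holds for their second difference. This is a contradiction for small $\lambda$. ∎

**Lemma 3.** *Let Assumptions 1–3 hold, let $N$ be large, and let $\varepsilon\le N^{-117}$. If $\mathrm{Approach}(N)$ starts with $\|z\|\le N^{3/2}$, it ends with $\|z\|+\|h-h^*\|\le1/N$.*

*Proof.* All ranges are $O(N^3)$ during the run, and $\varepsilon\le\lambda^{13}$. Lemmas 2 and 1(b) give $\hat z_j=z(t_j)+O(\tau^2)$. Let $U=v+\operatorname{sat}(z)/N$. Then $\hat U_j=U(t)+O(\tau)$ throughout each period $j\ge1$.

Both $U-v$ and $\dot U-\dot v$ are $O(1/N)$. By (6), a continuous argument $\Theta$ of $U$ exists, and

$$\tfrac\mu2\le\|U\|\le\nu_f-\tfrac\mu2,\qquad -\omega_r+\tfrac\mu2\le\dot\Theta\le\omega_l-\tfrac\mu2.$$

Choose the branch of $\Theta$ closest to $\hat\vartheta_1$ at $t_1$. The nearest-argument rule then gives $|\Theta-\hat\vartheta_j|\le C_1\tau$ on every period $j\ge1$, for a constant $C_1$.

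Put $\psi=\Theta-\vartheta$. We have $|\psi(t_1)|\le4$, and $\psi$ changes by $O(\tau)$ in each period. If $\psi(t_j)>C_1\tau$, then (9) selects $\omega_l$, and

$$\psi(t_{j+1})-\psi(t_j)\le-\tfrac\mu2(\tau-\lambda)+C\lambda\le-\tfrac{\mu\tau}4.$$

The case $\psi(t_j)<-C_1\tau$ is symmetric. Thus $\psi=O(\tau)$ after a time $O(1)$. From then on, $\nu h=U+O(\tau)$ outside the probes, so

$$\|z(t_{j+1})\|\le\|z(t_j)\|-\frac\tau N\min\{1,\|z(t_j)\|\}+C\tau^2.$$

The decrease per period is at least $\tau/(2N)$ while $\|z(t_j)\|\ge1$, and at least $\tau/(8N^2)$ while $\|z(t_j)\|\ge1/(4N)$. Hence $\|z(t_j)\|\le1/(2N)$ after a time $O(N^{5/2})$, which is less than $N^3$. At the end of the run, $\|h-h^*\|\le C\tau+C\|U-v\|=O(N^{-2})$. ∎

The analysis of the locking law rests on two scalar lemmas. The first is a perturbed super-twisting estimate in which the restoring margin $\alpha$ may be arbitrarily small.

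**Lemma 4.** *Let $\alpha>0$, $B\ge1$ and $0\le\varepsilon\le1$. On $[0,T)$, let $x,y$ be absolutely continuous, with $|y|\le1$ and*

$$|\hat y-y|\le B\varepsilon,\qquad |\dot y-x+N\operatorname{sig}(\hat y)|\le B(|y|+\varepsilon),$$

$$|\dot x|\le B,\qquad \dot x\operatorname{sign}\hat y\le-\alpha\quad\text{when }\hat y\ne0.$$

*If $N$ exceeds a threshold depending only on $\alpha$ and $B$, then $M=|x|+N|y|^{1/2}$ satisfies*

$$M(t)\le6\max\{M(0)-\alpha t/4,\ 5N\sqrt{B\varepsilon}\}.$$

*Proof.* Put $Y=N^2y$ and $\hat Y=N^2\hat y$, and consider the Lyapunov function

$$V=\max\Big\{\frac{|Y|}4,\ x^2,\ \frac{\big|33x|x|-4Y\big|}{32}\Big\},\qquad \ell=\sqrt V.$$

Then $M/3\le\ell\le2M$. Suppose that $V>100BN^2\varepsilon$. Then $|\hat Y-Y|\le\ell^2/100$ and $|y|+\varepsilon\le|y|^{1/2}+\varepsilon^{1/2}\le3\ell/N$. For $N\ge300B$, it follows that

$$\dot Y=N^2\big(x-\operatorname{sig}(\hat Y)+d\big),\qquad |d|\le\ell/100.$$

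Almost everywhere, $\dot V$ equals the derivative of any term attaining the maximum. By the symmetry $(x,y,\hat y)\mapsto-(x,y,\hat y)$, three cases suffice.

- If $Y=4\ell^2$, then $x\le\ell$ and $\operatorname{sig}(\hat Y)\ge1.9\ell$. Hence $\dot V\le-N^2\ell/5$.
- If $x=\ell$, then $33x^2-4Y\le32\ell^2$ gives $Y\ge\ell^2/4$. Hence $\hat y>0$ and $\dot V\le-2\alpha\ell$.
- If $33x|x|-4Y=32\ell^2$, then $Y\ge-4\ell^2$ gives $x\ge2\ell/3$, and $x\le\ell$ gives $Y\le x^2/4$. Hence $\operatorname{sig}(\hat Y)\le x/2+\ell/10$ and $\dot Y\ge N^2\ell/5$. Thus $\dot V\le3B\ell-N^2\ell/40$.

For large $N$, each case gives $\dot V\le-\alpha\ell$. So $\dot\ell\le-\alpha/2$ whenever $\ell>10N\sqrt{B\varepsilon}$, which proves the claim. ∎

**Lemma 5.** *On $[0,T)$, let $\dot X=\Psi+d$ and $\dot\Psi=-\operatorname{sign}(X+\Psi|\Psi|)$, where $|d|\le D$ and the relay is set-valued at zero. Put $E=|X(0)|+\Psi(0)^2+D^2$. Then $|X|\le5E$ and $\Psi^2\le6E$ throughout, and $|X|\le5D^2$ for $t\ge14\sqrt E$.*

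*Proof.* Let $\zeta=X+\Psi|\Psi|$. On an interval $(t,t+\ell)$ where $\zeta\ne0$, we have $\frac{d}{dt}|\zeta|\le D-|\Psi|$. There $\Psi$ is affine with slope $\pm1$, so the integral of $|\Psi|$ is at least $\ell^2/4$. Therefore

$$|\zeta(t+\ell)|\le|\zeta(t)|+D\ell-\ell^2/4\le|\zeta(t)|+D^2.$$

It follows that $|\zeta|\le E$ throughout, that $\zeta$ reaches zero by time $5\sqrt E$, and that $|\zeta|\le D^2$ afterward.

Now suppose that $|\zeta|\le S$ and $|X|>S+4D^2$. Then $\Psi$ and $X$ have opposite signs, and $|\Psi|\ge\sqrt{|X|-S}>2D$. Hence $\frac d{dt}\sqrt{|X|-S}\le-1/4$. Taking $S=E$ gives $|X|\le5E$, and so $\Psi^2\le|\zeta|+|X|\le6E$. Taking $S=D^2$ from time $5\sqrt E$ onward gives $|X|\le5D^2$ after a further time $4\sqrt{5E}\le9\sqrt E$. ∎

**Theorem 2.** *Let Assumptions 1–3 hold, let $N$ be large, and let $\varepsilon\le N^{-4}$. If $\mathrm{Lock}(N)$ starts at $t=0$ with $\|z\|+\|h-h^*\|\le1/N$, then no collision occurs, and*

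$$\|z(t)\|+\|\hat s(t)\|\le CN^3\varepsilon\qquad\text{for all }t\ge C.$$

*Proof.* Put $\eta=s-\xi$, so that $\|\hat\eta-\eta\|\le\varepsilon$ and $\|\eta(0)\|\le\varepsilon$. Let $\rho\in(0,1)$ be a small constant, to be fixed from the data, and take $N\ge1/\rho$. The constants below do not depend on $\rho$. Let $[0,T)$ be the maximal interval on which

$$\max\big\{\|z\|,\ \|\xi\|,\ \|\chi\|,\ \|h-h^*\|,\ N\sqrt{\|\eta\|+\varepsilon}\big\}<\rho. \tag{13}$$

The left side is $O(1/N)$ at $t=0$, so $T>0$. We work on $[0,T)$, where Lemma 1(a,c) applies and $\|\dot\xi\|\le2\rho$.

*Step 1: error dynamics.* Let $\bar H$ and $\bar w$ be the values of $H$ and $w$ with $z=Z(q,s)$ replaced by $Z(q,\xi)$. They differ from $H$ and $w$ by $O(\|\eta\|)$. The purpose of this substitution is that $\dot\xi$ is small, whereas $\dot z$ need not be. There are smooth matrices $G_i$ such that

$$\bar w=\sum_iG_i(q,\xi)v_i,\qquad v=\sum_iG_i(q,0)v_i.$$

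Since $\dot q$, $v_i$ and $\dot v_i$ are bounded, differentiation gives $\dot{\bar w}-\dot v=O(\|\xi\|+\|\dot\xi\|)$ and $\dot{\bar H}=O(1)$. Also $\dot\chi=O(1/N)$. The vector $W=\bar w-\bar H^{-1}\chi$ therefore satisfies

$$W-v=O(\|\xi\|+\|\chi\|),\qquad \dot W-\dot v=O(\rho). \tag{14}$$

By (5) and (11),

$$\dot\eta=\bar H(W-\nu h)-N\operatorname{sig}(\hat y)h^\perp+O(\|\eta\|). \tag{15}$$

*Step 2: the speed loop.* From (13)–(15),

$$\tfrac d{dt}(h^\top\eta)=(u-\nu)\,h^\top\bar Hh+O(\rho).$$

If $h^\top\eta>\varepsilon$, then $\nu=\nu_f$, and by (6) this derivative is negative for small $\rho$. If $h^\top\eta<-\varepsilon$, then $\nu=0$ and it is positive. Hence $|h^\top\eta|\le\varepsilon$ on $[0,T)$.

*Step 3: the steering loop.* Define

$$m=h^\perp-\frac{(h^\perp)^\top\bar Hh}{h^\top\bar Hh}\,h,\qquad c=\frac{\det\bar H}{h^\top\bar Hh},\qquad y=m^\top\eta,\qquad x=c\,(h^\perp)^\top W.$$

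Then $m^\top h^\perp=1$, $m^\top\bar H=c\,(h^\perp)^\top$ and $1/C\le c\le C$. The quantities $m$, $\dot m$ and $\dot c$ are bounded. Step 2 gives

$$|\hat y-y|\le C\varepsilon,\qquad \|\eta\|\le|y|+C\varepsilon. \tag{16}$$

Multiplying (15) by $m^\top$ eliminates $\nu$ and yields

$$\dot y=x-N\operatorname{sig}(\hat y)+O(|y|+\varepsilon).$$

Using (13), (14) and $\dot v=\dot uh^*+u\omega^*(h^*)^\perp$, we also obtain

$$\dot x=\dot c\,(h^\perp)^\top W+c\big((h^\perp)^\top\dot W-\omega h^\top W\big)=cu(\omega^*-\omega)+O(\rho).$$

By (6) and (10), $\dot x\operatorname{sign}\hat y\le-\mu^2/C+O(\rho)$ whenever $\hat y\ne0$. Fix $\rho$ small enough for this bound to be negative and for the earlier requirements to hold. Lemma 4 then applies, with $\alpha$ and $B$ depending only on the data. Since $M(0)=O(1/N)$ and $N\sqrt\varepsilon\le1/N$,

$$M(t)\le C/N\ \text{ on }[0,T),\qquad M(t)\le CN\sqrt\varepsilon\ \text{ for }1\le t<T. \tag{17}$$

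*Step 4: $T=\infty$.* For $j=1,2$, the variables $X=N\xi_j$ and $\Psi=N\chi_j$ satisfy Lemma 5 with $|d|\le N^2|\hat y|^{1/2}$. By (16) and (17), both $D$ and $E$ are $O(1)$. Hence $\xi,\chi=O(1/N)$. The same two equations give $N\sqrt{\|\eta\|+\varepsilon}=O(1/N)$, and so $\|z\|\le C\|\xi+\eta\|=O(1/N)$.

Next, $|(h^\perp)^\top v|\le C|x|+\|W-v\|=O(1/N)$. Since $u\ge\mu$ and $\|h-h^*\|<1$, this gives $\|h-h^*\|=O(1/N)$. For large $N$, the left side of (13) thus stays below $\rho/2$. Therefore $T=\infty$, and Lemma 1(a) excludes collisions.

*Step 5: accuracy.* For $t\ge1$, (16) and (17) give $\|\eta\|+|\hat y|\le C\varepsilon$. Apply Lemma 5 from time $1$, with $D=CN^2\sqrt\varepsilon$ and $E=O(1)$. After a time $O(1)$, it gives $\|\xi\|\le CN^3\varepsilon$. The claim follows from $s=\xi+\eta$ and Lemma 1(a). ∎

We can now prove the main result.

**Theorem 3.** *Let the weights be positive and let Assumptions 1–2 hold. Suppose that either the beacons are stationary or Assumption 3 holds. For each $R>0$ there are $\varepsilon_0,K>0$, depending only on $R$ and the data, with the following property. If $\|p(0)-p^*(0)\|\le R$ and $\varepsilon\le\varepsilon_0$, then every solution under the controller of Section 4.2 satisfies (2) and has a finite time $T$ such that*

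$$\|p(t)-p^*(t)\|\le K\varepsilon\qquad\text{for all }t\ge T.$$

*The total time during which the error exceeds $K\varepsilon$ is at most $K$. In particular, with exact bearings, $p(t)=p^*(t)$ after a finite time from every initial position and heading.*

*Proof.* Call a time interval *monitored* if the test (12) is active on it. Suppose that $(N^4+1)\varepsilon\le r_1$. In the interior of a monitored interval, Lemma 1(d,a) gives

$$\|z\|\le\min\{1,\ C(N^4+1)\varepsilon\}. \tag{18}$$

Let $N_k$ be the parameter of stage $k$, so that $N_{k+1}=N_k^4$. The unmonitored part of stage $k$ lasts at most $CN_k^3$, and $\|\dot z\|\le C$ at all times. Provided (18) applies to the earlier stages, stage $k$ therefore starts with

$$\|z\|\le R+1+CN_k^{3/4}. \tag{19}$$

Let $\bar N$ be a member of the sequence so large that Theorems 1–2 and Lemma 3 apply, the right side of (19) is at most $\bar N$, and $\bar N^{1/2}$ exceeds the constants $C$ involved. Set

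$$\varepsilon_0=\min\{\bar N^{-117},\ r_1/(\bar N^4+1)\}.$$

Then (18) applies to every stage with $N\le\bar N$. If the stage with parameter $\bar N$ is reached, it starts with $\|z\|\le\bar N$. We claim that it never ends.

For stationary beacons, Theorem 1 shows that (12) never fails in step 1. Under Assumption 3, either step 1 lasts forever, or step 2 starts with $\|z\|\le C\bar N\le\bar N^{3/2}$. In the latter case, Lemma 3 supplies the initial condition of Theorem 2, so (12) never fails in step 3. This proves the claim.

Consequently, some monitored interval with $N\le\bar N$ is infinite. By (18), $\|z\|\le C(\bar N^4+1)\varepsilon$ inside every monitored interval. The total unmonitored time is at most $C\bar N^3$. The theorem follows with $K=C(\bar N^4+1)$. ∎

### 4.4 Unconstrained Inputs and Negative Weights

Theorem 3 of Cheah et al. (2026) has no input limits and no known bound on the velocity. The next corollary includes that setting.

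**Corollary 1.** *Let the inputs be unconstrained, let the weights be positive, and let Assumptions 1–2 hold with $\varepsilon=0$. Suppose that the beacons are stationary or that $\inf_t\|v(t)\|>0$. Then one controller, depending only on the weights, gives $p=p^*$ after a finite time from every initial state.*

*Proof.* In stage $k$, use $\nu_f=\omega_l=\omega_r=m_k$, where $(m_k)=(1,1,2,1,2,3,\dots)$. Since $1\le m_k\le k$, the bound (19) becomes $R+1+CkN_k^{3/4}$, which is $o(N_k)$. In the moving case, $u$ and $\omega^*$ are bounded, so (6) holds when all three limits equal some integer $\bar m$. In the stationary case, take $\bar m=1$. Repeat the proof of Theorem 3 with $\bar N=N_k$, for a large $k$ such that $m_k=\bar m$. ∎

With negative weights, $s=0$ may hold at points other than the global minimizer, so (12) no longer certifies success. Choosing $N$ in advance removes the need for this test.

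**Corollary 2.** *Let the weights be real with $\sum_i\gamma_i>0$, and let Assumptions 1–2 hold. Let $N$ be large, with $N\ge\|z(0)\|$ and $\varepsilon\le N^{-117}$. For stationary beacons, run $\mathrm{Park}(N)$. Under Assumption 3, run $\mathrm{Approach}(N)$ and then $\mathrm{Lock}(N)$ indefinitely. In both cases, the distance to the global minimizer is at most $CN^3\varepsilon$ for all $t\ge N^3+C$.*

*Proof.* Apply Theorem 1, or Lemma 3 followed by Theorem 2. None of these uses positivity of the individual weights. ∎

### 4.5 Sharpness of the Conditions

**Theorem 4.** *The following hold for every deterministic causal controller subject to (2), under Assumptions 1–2.*

*(a) If $p=p^*$ on an interval where $v\ne0$, then $u\le\nu_f$ and $-\omega_r\le\omega^*\le\omega_l$ there. If the beacons share a constant velocity with $\|v\|\ge\nu_f$, and $v^\top z(0)>0$, then $z$ does not tend to zero.*

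*(b) If $\mu\le u$ in (6) is weakened to $0\le u$, then some rigid translation of any given regular formation prevents $z\to0$, even with exact bearings. Its speed, acceleration and turn rate can be arbitrarily small.*

*(c) Fix a regular formation with a constant velocity for which the bounds involving $L$ and $\mu$ hold strictly. Put $d=\min_i\|q_i\|$. For all small $\varepsilon>0$, some translation of this formation and some bearing errors satisfy Assumptions 1–3 and give $\limsup_{t\to\infty}\|z\|\ge d\varepsilon/8$.*

*Proof.* (a) On the interval, $\nu h=uh^*$. Hence $u=|\nu|\le\nu_f$ and $h=\pm h^*$. The sign is constant by continuity, so $\omega^*=\omega$. For the second claim, $\frac d{dt}(v^\top z)=\|v\|^2-\nu\,v^\top h\ge0$.

(b) Let $\Delta=\pi/(4\max\{\omega_l,\omega_r\})$. Take a smooth $\varphi\ge0$ supported in $[0,\Delta]$, with integral $\ell>0$, and widely spaced times $T_j\to\infty$. On $[T_j,T_j+\Delta]$, translate the formation with velocity $\varphi(t-T_j)h^\perp(T_j)$. Keep it at rest otherwise. By causality, this defines a motion inductively. Scaling $\varphi$ makes the speed and acceleration small, and $h^*$ can be rotated slowly during the rests.

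Let $\delta$ be the maximum of $\|z\|$ on one such window. Let $a$ and $b$ be the agent's displacements since $T_j$ along $h(T_j)$ and $h^\perp(T_j)$, and put $\theta=\vartheta-\vartheta(T_j)$. Then $|a|\le2\delta$, $|\theta|\le\pi/4$ and $\dot b=\dot a\tan\theta$. Integration by parts gives

$$\ell-2\delta\le b(T_j+\Delta)=\big[a\tan\theta\big]_{T_j}^{T_j+\Delta}-\int_{T_j}^{T_j+\Delta}a\,\omega\sec^2\theta\,dt\le2\delta+\pi\delta.$$

Hence $\delta\ge\ell/(4+\pi)$ on every window.

(c) Run the controller on the constant-velocity motion with exact readings. If $\limsup\|z\|\ge d\varepsilon/8$, we are done. Otherwise, after some time the agent stays at least $d/2$ from every beacon.

From that time, shift the whole formation smoothly, over one time unit, by a vector of length $d\varepsilon/4$. For small $\varepsilon$, Assumptions 2–3 still hold. Along the original agent trajectory, each bearing changes by at most $\arcsin(\varepsilon/2)\le\varepsilon$. Admissible bearing errors can therefore reproduce the original readings, and with them the original agent trajectory. Its distance to the shifted Fermat–Weber point eventually exceeds $d\varepsilon/8$. ∎

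In particular, consider a regular formation with positive weights, exact bearings and a common constant velocity $v$. By Theorems 3 and 4(a), it can be tracked under (2) from every initial state if and only if $\|v\|<\nu_f$. When this holds, tracking is achieved in finite time for any positive turn-rate limits.

## 5. Examples

The examples are analytical; no simulations or experiments are reported.

*A deforming formation.* Take four equally weighted beacons at

$$c+d_1a,\qquad c-d_2a,\qquad c+d_3b,\qquad c-d_4b.$$

Here $a(t)$ and $b(t)$ are unit vectors with $|(a^\perp)^\top b|\ge1/2$, and $d_i(t)\in[1,3]$. These functions are arbitrary apart from having bounded first and second derivatives. The Fermat–Weber point is $c(t)$.

Use the limits $\nu_f=0.05$ m/s and $\omega_l=\omega_r=0.5$ rad/s from the saturated experiment of Cheah et al. (2026), and let $c$ move on a circle at $0.049$ m/s. Assumption 2 holds. For radius $0.1$ m, we have $|\omega^*|=0.49$ rad/s, so Theorem 3 gives exact tracking from exact bearings. For radius $0.09$ m, we have $|\omega^*|>0.5$ rad/s, so Theorem 4(a) excludes exact tracking by any controller.

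*Negative weights.* Before normalization, give weight $1$ to the points $(\pm1,0)$ and $(0,\pm1)$, and weight $-1/2$ to $(\pm2,0)$. By the triangle inequality, the four beacons on the horizontal axis contribute at least

$$\tfrac12\big(\|p-(1,0)\|+\|p+(1,0)\|\big)-1\ge0,$$

and the other two contribute at least $2$. Both lower bounds are attained together only at the origin, where the Hessian is $\operatorname{diag}(2,3/2)$. The configuration is regular, so Corollary 2 applies to it at rest and to its translations satisfying Assumptions 2–3.

## 6. Conclusion

A unicycle with saturated inputs can track the Fermat–Weber point of independently moving beacons exactly after a finite time, using bearings as its only measurements. This holds for positive weights and uniformly regular formations with bounded velocities and accelerations, when the beacons are at rest or the point moves as in (6). The speed and turn-rate thresholds are sharp, and sufficiently small bearing noise causes an error of optimal order. Negative weights with positive total are covered when the controller is tuned to known bounds. It remains open to guarantee clearance from the beacons during the transient and to enlarge the admissible noise level to a practical size.
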